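# A Convolution Bound Does Not Imply Tolerance to Unmodelled Sensor Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** For plants whose nonlinearity has a bounded gain, a closed-loop convolution bound is known to guarantee tolerance to time-variations and to unmodelled dynamics which enter as an equation error. We show that this cannot be extended to linear time-invariant dynamics in the sensor. There is a known scalar plant with a convolution bound which no causal controller stabilizes globally through an arbitrarily small unknown sensor lag.

We then find what a redesign can achieve when both kinds of unmodelled dynamics are present. We take the worst case over first-order plants with an additive input, gain at most $a>1$, and Lipschitz constant $L(R)$ on $[-R,R]$. If $L(R)=R^{\alpha+o(1)}$ and the sensor has order $n$, the threshold for boundedness is $a^{\alpha n}=2$. If the order is unrestricted, sufficiently small and fast sensor dynamics can be tolerated if and only if $\liminf_{R\to\infty}\ln L(R)/\sqrt{\ln R}<\infty$.

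## 1. Introduction

A controller must keep working when its design model is slightly wrong, and one of the most common omissions from a model is the dynamics of the sensor. If the loop is linear and time-invariant (LTI), then closed-loop stability takes care of a small omission of this kind. For a nonlinear loop, one would like a nominal property which does the same job.

A natural candidate is the convolution bound, obtained for adaptive controllers in [11], [12] and, for certain nonlinear plants, in [14]. Shahab and Miller [13] prove that it implies tolerance to time-variations and to unmodelled dynamics, requiring of the plant nonlinearity only a bounded gain. Their unmodelled dynamics enter as an error in the plant equation. For a linear plant, this covers a small, stable, strictly causal multiplicative uncertainty at the output.

Here we ask whether their result can be improved to cover that uncertainty for nonlinear plants. It cannot, even if the controller may be replaced by an arbitrary causal one. For first-order plants with an additive input we prove the following.

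- An explicit plant with a convolution bound cannot be globally stabilized through an unknown first-order sensor lag, however small (Theorem 1).
- Suppose that the equation error of [13] is also present. Then any unbounded growth of the local Lipschitz constant $L(R)$ admits a plant for which no controller has a linear gain (Theorem 2).
- In the same setting, we find the growth of $L(R)$ at which boundedness itself becomes unattainable for the worst plant. For sensors of finite order, we also find the optimal exponent of the peak output below this threshold (Theorems 2 and 3, Corollaries 1 and 2).

The intuition is that at amplitude $R$, about $n\log_2L(R)$ bits of an $n$th-order sensor affect the plant, and learning each bit can cost a factor $a$ in amplitude.

The closest negative result on sensors is that of Freeman [2], which concerns continuous-time plants, memoryless feedback and time-varying measurement errors. Sontag [15] shows that sampling gives semiglobal, practical insensitivity to such errors. In our setting the sensor is a fixed LTI filter, which the controller is free to identify. Georgiou and Smith [3] derive robustness from a closed-loop gain, but their hypothesis includes the gain from measurement noise, which a convolution bound does not control.

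Limits which apply to every controller are known for superlinear plants [4], [10], for large nonparametric uncertainty [16], and for nonlinear parameterizations whose sensitivities have ordered polynomial growth rates [8]. In those works the output is measured exactly. In our lower bounds the nominal plant is known and grows linearly, and all of the model uncertainty is arbitrarily small.

We write $\|\cdot\|$ for the Euclidean norm, $\|w\|_\infty:=\sup_t|w(t)|$, and $\operatorname{sat}(x):=\max\{-1,\min\{1,x\}\}$. A map $f$ has a *bounded gain* if $\|f(x)\|\le\nu\|x\|$ for some $\nu$ and all $x$; the least such $\nu$ is $\|f\|$.

## 2. The Setup

With $y(t),u(t)\in\mathbb R$ and $\phi(t):=[\,y(t)\ \ u(t)\,]^\top$, the plant is
$$
y(t+1)=\theta^*(t)^\top f(y(t))+u(t)+w(t)+d_\Delta(t),\qquad y(0)=y_0. \tag{1}
$$
The map $f:\mathbb R\to\mathbb R^p$ is known and has a bounded gain. The parameter belongs to the class $s(\mathcal S,c_0,\epsilon)$ of [13]: it takes values in a known bounded set $\mathcal S$, and
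$$
\sum_{t=t_1}^{t_2-1}\|\theta^*(t+1)-\theta^*(t)\|\le c_0+\epsilon(t_2-t_1),\qquad t_2>t_1 .
$$
For $\mu>0$ and $\beta\in(0,1)$, the equation error is any sequence satisfying
$$
|d_\Delta(t)|\le\mu\sum_{k=0}^{t}\beta^k\|\phi(t-k)\|. \tag{2}
$$
This is the model of [13, Section 4] with $g=\|\cdot\|$ and zero initial state.

The new ingredient is that the controller does not see $y$. It sees the sensor output
$$
v(t)=y(t)+x_\delta(t),\qquad x_\delta(t):=\sum_{k\ge1}\delta_kv(t-k), \tag{3}
$$
where $v(t)=0$ for $t<0$. For an order $n\in\mathbb N\cup\{\infty\}$, the unknown constant coefficients lie in
$$
\mathcal D_n:=\{\delta:\ |\delta_k|\le\mu\beta^k\text{ for all }k,\ \ \delta_k=0\text{ for }k>n\}.
$$
Thus $v=(1+\Delta)y$, where $\Delta$ is LTI and strictly causal, with impulse response bounded by $\mu(1+\mu)^{k-1}\beta^k$. Given $v$, we write $y_\delta(t):=v(t)-x_\delta(t)$.

A *controller* is any sequence of maps $u(t)=K_t(v(0),\dots,v(t))$. No regularity or memory restriction is imposed.

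Let $a>1$ and let $L:[1,\infty)\to[a,\infty)$ be nondecreasing. The class $\mathcal P(a,L)$ consists of the pairs $(f,\mathcal S)$ such that, for every $\theta\in\mathcal S$:

- $|\theta^\top f(y)|\le a|y|$ for all $y$;
- $\theta^\top f$ is Lipschitz with constant $L(R)$ on $[-R,R]$, for all $R\ge1$.

We set
$$
\alpha:=\liminf_{R\to\infty}\frac{\ln L(R)}{\ln R}.
$$

> **Definition 1.** The class $\mathcal P(a,L)$ is **$n$-tolerant** if each of its members admits a controller and constants $\mu,\epsilon>0$, $\beta\in(0,1)$ with the following property. For every $c_0\ge0$, $\theta^*\in s(\mathcal S,c_0,\epsilon)$, $\delta\in\mathcal D_n$, $y_0$ and bounded $w$, every closed-loop trajectory of (1)–(3) has $\phi$ bounded.

**Remark 1.** For the ideal plant, in which $\theta^*$ is constant, $d_\Delta=0$ and $v=y$, a convolution bound means that for some $c\ge1$ and $\lambda\in(0,1)$,
$$
\|\phi(t)\|\le c\lambda^{t-\tau}\|\phi(\tau)\|+\sum_{j=\tau}^{t-1}c\lambda^{t-j-1}|w(j)|,\qquad t\ge\tau\ge0 .
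$$
In our lower bounds $f$ is scalar and $\mathcal S=\{1\}$. The controller $u=-f(y)$ then gives $\|\phi(t+1)\|\le\sqrt{1+a^2}\,|w(t)|$, which is a convolution bound with every decay rate. Hence Theorems 1–3 of [13] apply to these plants.

**Remark 2.** If $L\le L_\infty<\infty$, the sensor causes no difficulty. The pair $\phi':=[\,v\ \ u\,]^\top$ satisfies (1) with a new equation error $d'$, and for $\mu\le1$,
$$
|d'(t)|\le|d_\Delta(t)|+|x_\delta(t+1)|+L_\infty|x_\delta(t)|\le\mu\sum_{k=0}^t(k+2+L_\infty)\beta^k\|\phi'(t-k)\|.
$$
This has the form (2), with $\sqrt\beta$ in place of $\beta$ and a constant multiple of $\mu$. So this case is covered by [13], and the question concerns unbounded $L$.

## 3. Intolerance to Sensor Dynamics

We begin with an example which involves neither an equation error nor an unknown plant parameter.

> **Theorem 1.** Consider
> $$y(t+1)=4y(t)\operatorname{sat}\!\big(2\sin (y(t)^2)\big)+u(t)+w(t),\qquad v(t)=y(t)+\delta v(t-1).$$
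> For every $\bar\delta>0$ and every controller, there exist a constant $\delta\in[0,\bar\delta]$, an initial condition $y_0$, and a disturbance with $|w(t)|\le3^{-t}$ for $t\ge1$, such that $|y(t)|\ge3^t$ for all $t\ge0$.

**Remark 3.** We construct the measurements first and select the system afterwards, as is customary in impossibility theorems for feedback; see, for example, [10].

*Proof of Theorem 1.* We may assume that $\bar\delta\le1/10$. Choose $y_0\ge5$ with $3\bar\delta y_0^2\ge5$, and set $v(0)=y_0$, $v(1)=3y_0$ and $I_1=[0,\bar\delta]$. With $D_t:=|v(t)v(t-1)|$, we construct $v$ and nested closed intervals $I_t$ such that
$$
|v(t)|\ge3|v(t-1)|,\qquad |I_t|\ge5/D_t. \tag{4}
$$
This holds at $t=1$. Suppose that it holds at $t$; the controller then determines $u(t)$.

On $I_t$, the ratio $y_\delta(t)/v(t)$ lies in $[29/30,31/30]$. So $\delta\mapsto y_\delta(t)^2$ is monotone, with slope of magnitude between $1.9D_t$ and $2.1D_t$. Its range has length at least $9.5>8\pi/3$. The range therefore contains an interval of length $2\pi/3$ on which $\sin\ge1/2$, and another on which $\sin\le-1/2$.

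Choose $\sigma\in\{\pm1\}$ with $\sigma v(t)u(t)\ge0$. There is a closed interval $I_{t+1}\subset I_t$ of length $0.6/D_t$ on which $\operatorname{sat}(2\sin (y_\delta(t)^2))=\sigma$. Pick $\delta^{(t)}\in I_{t+1}$ and put
$$
v(t+1):=4\sigma y_{\delta^{(t)}}(t)+u(t)+\delta^{(t)}v(t).
$$
Then $|v(t+1)|\ge(4\cdot\frac{29}{30}-\frac1{10})|v(t)|\ge3|v(t)|$. Hence $D_{t+1}\ge9D_t$, and (4) holds at $t+1$.

Now take $\delta\in\bigcap_tI_t$, set $y=y_\delta$, and define $w$ by the plant equation. For $t\ge1$,
$$
|w(t)|=|\delta^{(t)}-\delta|\,|v(t)-4\sigma v(t-1)|\le\frac{1.4}{|v(t-1)|}\le3^{-t}.
$$
Finally, $|y(t)|\ge\frac{29}{30}3^ty_0\ge3^t$. ∎

To obtain sharp bounds, we must give up only one bit of information per step and make use of all $n$ sensor coefficients. For a given plant and controller, let $\operatorname{peak}(Y)\in[0,\infty]$ be the supremum of $|y(t)|$ over all $t$ and all trajectories of (1)–(3) with $w=0$, $|y_0|\le Y$ and $\delta\in\mathcal D_n$.

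> **Theorem 2.** Let $a>1$ and let $L$ be unbounded. There is a scalar $f$ with $(f,\{1\})\in\mathcal P(a,L)$ such that the following hold for every $\mu>0$, $\beta\in(0,1)$, $n\in\mathbb N\cup\{\infty\}$ and every controller.
>
> (i) $\operatorname{peak}(Y)/Y\to\infty$ as $Y\to\infty$.
>
> (ii) If $n<\infty$ and $\alpha n\log_2a<1$, then
> $$\liminf_{Y\to\infty}\frac{\ln\operatorname{peak}(Y)}{\ln Y}\ge\frac1{1-\alpha n\log_2a}.$$
>
> (iii) Suppose that either $n<\infty$ and $\alpha n\log_2a>1$, or $n=\infty$ and $\ln L(R)/\sqrt{\ln R}\to\infty$. Then some trajectory with $w=0$ satisfies $|y(t)|\ge a^t$ for all $t\ge0$.

**Remark 4.** Lemma 1 below is a collision estimate in the spirit of the leftover hash lemma [6]. In Lemma 2, small denominators are controlled by fractional moments, a device from [1].

We first define $f$. Put
$$
\ell_j:=\ln L(2^j),\qquad N_j:=\left\lfloor\frac{L(2^j)}{20a\ell_j}\right\rfloor .
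$$
Both tend to infinity. Fix $j_0\ge1$ such that $L(2^j)\ge2a$ and $N_j\ge1$ for $j\ge j_0$. Let $\chi(y)=0$ for $|y|\le2^{j_0}$, and
$$
\chi(y):=\operatorname{sat}\!\big(\ell_j\sin(2\pi N_j\log_2|y|)\big),\qquad 2^j\le|y|\le2^{j+1},\ \ j\ge j_0 .
$$
The function $\chi$ is even and continuous. We take
$$
f(y):=a\,y\,\chi(y).
$$
On the $j$th block, $|f'|\le a(1+10\ell_jN_j)\le L(2^j)$ almost everywhere. So $(f,\{1\})\in\mathcal P(a,L)$.

For $Y\ge2^{j_0}$, let $N(Y):=\min\{N_j:2^{j+1}>Y\}$. This function is nondecreasing, and
$$
\ln N(Y)\ge(1-o(1))\ln L(Y/2),\qquad Y\to\infty. \tag{5}
$$

The first lemma says that if the sensor error is not too concentrated, then many measurements leave the value of $\chi$ almost evenly split between $1$ and $-1$.

> **Lemma 1.** For $\eta\in(0,1/10)$ and $q\in(0,1/2)$, there exist $\bar Y\ge2^{j_0}$ and $\kappa\in(0,1)$ with the following property. Let $Y\ge\bar Y$, let $X$ be a random variable with $|X|\le\eta^2Y$, and put $p_\pm(x):=\mathbb P(\chi(x-X)=\pm1)$.
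>
> (a) The set of $x\in[Y,(1+\eta)Y]$ with $\max\{p_+(x),p_-(x)\}\ge q$ has measure at least $\eta Y/8$.
>
> (b) The same is true with $\min$ in place of $\max$, provided that an independent copy $X'$ of $X$ satisfies
> $$\mathbb P\Big(|X-X'|\le\frac{Y}{\kappa N(Y)}\Big)\le\kappa. \tag{6}$$

*Proof.* Some subinterval of $[Y,(1+\eta)Y]$ of length $\eta Y/2$ lies in a single block $[2^j,2^{j+1}]$. Let $I$ be its middle half, and let $\langle\cdot\rangle$ denote the average over $x\in I$. Since $\eta^2\le\eta/8$, the point $x-X$ stays in that subinterval when $x\in I$.

Put $\Omega:=2\pi N_j/\ln2\ge N(Y)$ and $\psi(x):=\Omega\ln(x-X)$. Define
$$
b(x):=\mathbb P(|\chi(x-X)|<1),\qquad F(x):=\mathbb E\operatorname{sign}(\sin\psi(x)).
$$
Then $p_++p_-=1-b$ and $|p_+-p_-|\le|F|+b$. By Markov's inequality, it suffices to make $\langle b\rangle$ small for (a), and to make both $\langle b\rangle$ and $\langle F^2\rangle$ small for (b).

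Fix $X$. The derivative $\psi'$ varies by a factor of at most two on $I$, and $\psi(I)$ has length at least $2\pi$ if $\bar Y$ is large. Hence, for $x$ uniform on $I$, the variable $\psi(x)\bmod2\pi$ has density at most one. It follows that $\langle b\rangle=O(1/\ell_j)$, which is small when $\bar Y$ is large.

By the same density bound, replacing $\operatorname{sign}\circ\sin$ by a partial sum of its Fourier series changes $\langle F^2\rangle^{1/2}$ by at most the $L^2[0,2\pi]$ error of that sum. The series has no constant term. So it remains to show that, for each integer $k\ne0$, the quantity
$$
\big\langle|\mathbb Ee^{ik\psi}|^2\big\rangle=\mathbb E\Big\langle\exp\Big(ik\Omega\ln\frac{x-X}{x-X'}\Big)\Big\rangle \tag{7}
$$
tends to zero with $\kappa$, uniformly in $Y$ and $X$.

The phase in (7) has derivative $k\Omega(X-X')/((x-X)(x-X'))$. This is monotone on $I$ and has magnitude at least $\Omega|X-X'|/(4Y^2)$. Integration by parts bounds the integral over $I$ by four times the reciprocal of this magnitude. Since $|I|=\eta Y/4$, the inner average has modulus at most $64Y/(\eta\Omega|X-X'|)$. By (6), the quantity (7) is therefore at most $\kappa+64\kappa/\eta$. ∎

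> **Lemma 2.** Fix $\mu>0$, $\beta\in(0,1)$ and $q\in(0,1/2)$. There is a constant $C\ge2$ with the following property. Let $r\ge C$, $t_1\ge2$ and $T\in\mathbb N\cup\{\infty\}$. Suppose that for each integer $t\in[t_1,T)$ there is an integer $h=h(t)$ with $1\le h\le\min\{n,t-1\}$ and
> $$N(ra^t)\ge C^h\,t^4\,q^{-t/h}. \tag{8}$$
> Then every controller has a trajectory with $w=0$, $y_0=C^{t_1}r$ and $\delta\in\mathcal D_n$ such that $|y(t)|\ge ra^t/2$ for all integers $0\le t\le T$.

*Proof.* Choose $\eta\in(0,1/10)$ with $\eta\le\min\{\mu/(9a),\mu\beta,\beta\}$, and take $\bar Y$ and $\kappa$ from Lemma 1. Let $C\ge\max\{\bar Y,a/\eta\}$; one further requirement appears in Step 3. Let $\Pi$ be the uniform product probability on the compact cube
$$
V_0:=\prod_{k\le n}[-\eta^{4k},\eta^{4k}]\subset\mathcal D_n .
$$

**Step 1: the construction.** We build measurements $v(t)$, numbers $\sigma_t$ and closed sets $V_0\supset V_1\supset\cdots$ such that, for $1\le t<T$,
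$$
\chi(y_\delta(t))=\sigma_t\ \text{ on }V_t,\qquad\Pi(V_t)\ge q\,\Pi(V_{t-1}). \tag{9}
$$
Start with $v(0)=Y_0=y_0$ and $\sigma_0=\chi(y_0)$. For $t\ge1$, set
$$
e(t):=a\sigma_{t-1}v(t-1)+u(t-1),\qquad Y_t:=\max\{|e(t)|,\ \eta|v(t-1)|\}.
$$
Let $\iota_t$ be the sign of $e(t)$, with $\iota_t=1$ if $e(t)=0$. We will choose $v(t)=\iota_tx$ for some $x\in[Y_t,(1+\eta)Y_t]$. If $T$ is finite, then at $t=T$ we simply take $x=Y_T$.

These choices ensure that $|v(t-k)|\le\eta^{-k}Y_t$ for $k\ge1$, so
$$
|x_\delta(t)|\le Y_t\sum_{k\ge1}\eta^{3k}\le\eta^2Y_t,\qquad\delta\in V_0. \tag{10}
$$
We maintain the inequality
$$
Y_t\ge ra^t. \tag{11}
$$
Lemma 1 then applies with $Y=Y_t$ and $X=\iota_tx_\delta(t)$, where $\delta$ has law $\Pi(\cdot\mid V_{t-1})$. Since $\chi$ is even, $\chi(y_\delta(t))=\chi(x-X)$.

Call a time $t<T$ *critical* if $Y_t<ra^{t+1}/\eta$. Since $Y_t\ge\eta^ty_0$ and $C\ge a/\eta$, no $t<t_1$ is critical. In particular $Y_1\ge\eta y_0\ge ra$, so (11) holds at $t=0,1$. For $1\le t<T$ there are two cases.

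*Case 1: $t$ is not critical.* Let $\Gamma_t$ be the set in Lemma 1(a). Choose $x\in\Gamma_t$, and let $\sigma_t\in\{\pm1\}$ be a value of probability at least $q$. Then $Y_{t+1}\ge\eta Y_t\ge ra^{t+1}$.

*Case 2: $t$ is critical.* We show in Step 3 that (6) holds. Let $\Gamma_t$ be the set in Lemma 1(b) and choose $x\in\Gamma_t$. Both signs have probability at least $q$. After the controller has produced $u(t)$, choose $\sigma_t\in\{\pm1\}$ with $\sigma_tv(t)u(t)\ge0$. Then $Y_{t+1}\ge a|v(t)|\ge ra^{t+1}$.

In both cases, set $V_t:=\{\delta\in V_{t-1}:\chi(y_\delta(t))=\sigma_t\}$. Then (9) holds at $t$, and (11) holds at $t+1$.

**Step 2: the choice of $x$.** We use the remaining freedom to excite all of the sensor coefficients. For $t\in[t_1,T)$, $1\le k\le h(t)$ and $\xi=\delta-\delta'$, define
$$
S_{t,k}:=\sum_{j\ge k}\xi_jv(t-j),\qquad Z_{t,k}:=1+\frac{|\xi_kv(t-k)|}{|S_{t,k}|}\in[1,\infty].
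$$
We use the same formula for $S_{t,h(t)+1}$, and we ignore the null set of pairs with $\xi_k=0$ for some $k\le n$.

The quantity $Z_{t,k}$ is determined at time $\tau=t-k$. As a function of $x=|v(\tau)|$, it equals $1+x/|x-x^*|$, where $x^*$ depends only on $\xi$ and on the earlier history. Hence its square root has average over $\Gamma_\tau$ at most
$$
1+\frac{8}{\eta Y_\tau}\int_{Y_\tau}^{(1+\eta)Y_\tau}\sqrt{\frac{2Y_\tau}{|x-x^*|}}\,dx\ \le\ 1+\frac{32}{\sqrt\eta}=:C_0. \tag{12}
$$
Define
$$
W(\tau):=\sum_{t_1\le t<T}\frac1{t^2}\ \mathbb E_t\prod_{\substack{1\le k\le h(t)\\ t-k\le\tau}}\frac{Z_{t,k}^{1/2}}{C_0}.
$$
Under $\mathbb E_t$, the points $\delta,\delta'$ are independent with law $\Pi(\cdot\mid V_{t-h(t)-1})$. This law is fixed before the first factor enters the product; until then the product equals one.

We have $W(0)\le\sum_{t\ge2}t^{-2}<1$. At time $\tau$, each product acquires at most one new factor. By (12) and Tonelli's theorem, the average of $W(\tau)$ over $x\in\Gamma_\tau$ is at most $W(\tau-1)$. We choose $x\in\Gamma_\tau$ so that $W(\tau)\le1$.

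**Step 3: verification of (6).** Let $t$ be critical, so that $t\ge t_1$. Write $h=h(t)$ and $Z:=\prod_{k=1}^hZ_{t,k}$. From $W(t-1)\le1$ we obtain $\mathbb E_tZ^{1/2}\le t^2C_0^h$.

Now let $\delta,\delta'$ be independent with law $\Pi(\cdot\mid V_{t-1})$. By (9), this change of law increases expectations of nonnegative variables by a factor of at most $q^{-2h}$. So, except with probability at most $\kappa/2$,
$$
Z\le\Lambda:=\big(2t^2C_0^hq^{-2h}/\kappa\big)^2 .
$$
On this event, both $|S_{t,k+1}|$ and $|\xi_kv(t-k)|$ are at most $Z_{t,k}|S_{t,k}|$. Since $|S_{t,1}|=|X-X'|$, it follows that
$$
|\xi_kv(t-k)|\le\Lambda|X-X'|,\qquad1\le k\le h .
$$
Suppose in addition that $|X-X'|\le Y_t/(\kappa N(Y_t))$. We have $ra^t\le Y_t<ra^{t+1}/\eta$ and $|v(t-k)|\ge ra^{t-k}$. Together with (8), these give
$$
\frac{|\xi_k|}{\eta^{4k}}\le\frac{\Lambda a^{h+1}}{\eta^{4h+1}\kappa N(ra^t)}\le\frac{4a}{\eta\kappa^3}\Big(\frac{aC_0^2}{\eta^4q^4C}\Big)^hq^{t/h}\le\frac\kappa2\,q^{t/h},\qquad1\le k\le h .
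$$
The last inequality holds for all $h\ge1$ once $C$ is large enough, and this is our final requirement on $C$.

For fixed $\delta'$, the set of $\delta$ satisfying these $h$ inequalities has $\Pi$-measure at most $(\kappa/2)^hq^t$. Since $\Pi(V_{t-1})\ge q^t$, its conditional probability is at most $\kappa/2$. Adding the two probabilities proves (6).

**Step 4: admissibility.** By compactness there is a $\delta\in\bigcap_{t<T}V_t$. Put $y=y_\delta$, so that (3) holds. By (10) and (11),
$$
|y(t)|\ge|v(t)|/2\ge ra^t/2 .
$$
For $t<T$ we have $f(y(t))=a\sigma_ty(t)$. So (1) holds with $w=0$ and
$$
d_\Delta(t)=[v(t+1)-e(t+1)]-x_\delta(t+1)+a\sigma_tx_\delta(t).
$$
Let $Q:=a|v(t)|+|u(t)|$, and note that $Y_{t+1}\le Q\le3a\|\phi(t)\|$. The bracket has magnitude at most $\eta Y_{t+1}+\eta|v(t)|\le2\eta Q$. By (10), each of the other two terms has magnitude at most $\eta^2Q$. Therefore
$$
|d_\Delta(t)|\le9a\eta\|\phi(t)\|\le\mu\|\phi(t)\|,
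$$
and (2) holds. If $T$ is finite, continue the trajectory with $d_\Delta=0$. ∎

*Proof of Theorem 2.* (i) Take $q=1/4$, $h=1$ and $t_1=2$. For any finite $T$, condition (8) holds for all large $r$. So $\operatorname{peak}(Y)/Y\ge a^T/(2C^2)$ for all large $Y$, and $T$ is arbitrary.

(ii) The case $\alpha=0$ is trivial. Otherwise, fix $\alpha'\in(0,\alpha)$ and $\nu>(\ln2)/n$, and note that $\nu>\alpha'\ln a$. Choose $q<1/2$ with $\ln(1/q)<n\nu$, and take $h=n$ and $t_1=n+1$.

The right side of (8) is at most $C'e^{\nu t}$ for some constant $C'$. By (5), the left side is at least $C'(ra^t)^{\alpha'}$ for all $t$, once $r$ is large. So Lemma 2 applies with
$$
T=\Big\lceil\frac{\alpha'\ln r}{\nu-\alpha'\ln a}\Big\rceil,
$$
and it gives $\operatorname{peak}(C^{n+1}r)\ge\frac12r^{\nu/(\nu-\alpha'\ln a)}$. Let $r\to\infty$, and then let $\alpha'\uparrow\alpha$ and $\nu\downarrow(\ln2)/n$.

(iii) If $n<\infty$, choose $q<1/2$ with $\ln(1/q)<\alpha n\ln a$, and take $h=n$. If $n=\infty$, take $q=1/4$ and $h=\lfloor\sqrt t\rfloor$, so that the right side of (8) is $e^{O(\sqrt t)}$. In either case, (5) shows that (8) holds with $r=C$ for all $t$ beyond some $t_1$. Apply Lemma 2 with $T=\infty$. ∎

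## 4. Tolerance Through Redesign

We now construct a controller which matches Theorem 2. It also handles an unknown time-varying plant parameter, and it needs no bound on the disturbance. Define
$$
H(R):=\min\Big\{n\ln L(R),\ \frac{(\ln L(R))^2}{\ln(1/\beta)}\Big\}.
$$

> **Theorem 3.** Let $(f,\mathcal S)\in\mathcal P(a,L)$, $n\in\mathbb N\cup\{\infty\}$, $\beta\in(0,1)$ and $\gamma>\log_2a$. There exist $\mu,\epsilon>0$ and a controller such that, for every $c_0\ge0$, there is a constant $c_1$ with the following property. If $\theta^*\in s(\mathcal S,c_0,\epsilon)$, the sensor belongs to $\mathcal D_n$, and $R\ge1$ satisfies
> $$R\,e^{-\gamma H(R)}\ge c_1\big(|y_0|+\|w\|_\infty\big), \tag{13}$$
> then every closed-loop trajectory of (1)–(3) has $|y(t)|\le R$ and $|u(t)|\le aR$ for all $t\ge0$.

**Remark 5.** The estimator combines the halving idea of [9] with the fixed-share update of [5]. The input hedges between the predictions of the candidate models, in the spirit of proportional betting [7]. The estimator's state is a probability measure, so this controller is not finite-dimensional, unlike those of [13].

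The hedge is supplied by the following lemma.

> **Lemma 3.** Let $A,\eta,\gamma>0$, let $\Psi$ be a random variable with $|\Psi|\le A$, and put $p(z):=\mathbb P(|\Psi-z|\le\eta)$. There is a $\hat z\in[-A,A]$ such that
> $$|z-\hat z|\le\eta+A\,(2p(z))^{-\gamma}\qquad\text{whenever }p(z)>0 .$$

*Proof.* For each $z$ with $p(z)>0$, let $J_z$ be the closed interval with center $z$ and the stated radius. It meets $[-A,A]$, since $|z|\le A+\eta$.

If $|z-z'|\le2\eta$, then $J_z$ meets $J_{z'}$. Otherwise $p(z)+p(z')\le1$, and convexity gives $(2p(z))^{-\gamma}+(2p(z'))^{-\gamma}\ge2$. The two radii then sum to at least $2\eta+2A\ge|z-z'|$, so again the intervals meet. Any family of pairwise intersecting compact intervals has a common point. ∎

*Proof of Theorem 3.*

**Step 1: constants.** Choose $\lambda<1$ larger than both $a2^{-\gamma}$ and $\beta^{1/4}$. Choose $\eta\in(0,1)$ so that $A:=a+\eta$ satisfies $\eta+A2^{-\gamma}\le\lambda$. With $B:=(1-\beta/\lambda)^{-1}$, choose $\mu,\zeta>0$ so that
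$$
8\mu B(A+2)\le\eta,\qquad8\mu\le(1-\lambda)\eta,\qquad16\zeta\|f\|\le\eta .
$$
Let $\mathcal G\subset\mathcal S$ be a finite $\zeta$-net of $\mathcal S$. Choose $\omega\in(0,1/2)$, and then $\epsilon>0$, so that
$$
(1-2\omega)\,(\omega/|\mathcal G|)^{\epsilon/\zeta}\ge\lambda^{1/\gamma}. \tag{14}
$$

**Step 2: the controller.** Put
$$
M(t):=\max_{k\ge0}\lambda^k|v(t-k)|,\qquad\|\delta\|_\lambda:=\sum_{k\ge1}\lambda^{-k}|\delta_k| .
$$
Both $|x_\delta(t)|$ and $|x_\delta(t+1)|$ are at most $\|\delta\|_\lambda M(t)$, and $\|\delta\|_\lambda\le\mu B$ on $\mathcal D_n$. The prediction
$$
\Psi_t(\delta,\theta):=\theta^\top f(y_\delta(t))+x_\delta(t+1)
$$
is available at time $t$. On $\mathcal D_n\times\mathcal S$ we have $|y_\delta(t)|\le2M(t)$ and $|\Psi_t|\le AM(t)$.

Let $\Pi$ now denote the uniform product probability on $\mathcal D_n$, and let $U$ be the uniform probability on $\mathcal G$. The controller keeps a probability $P_t$ on $\mathcal D_n\times\mathcal G$, starting from $P_0=\Pi\otimes U$.

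If $M(t)=0$, it sets $u(t)=0$ and $P_{t+1}=P_0$. Otherwise it applies Lemma 3 to $\Psi_t/M(t)$ under $P_t$, and sets
$$
u(t):=-\hat z\,M(t).
$$
On receiving $v(t+1)$, it forms
$$
E_t:=\big\{(\delta,\theta):|v(t+1)-u(t)-\Psi_t(\delta,\theta)|\le\eta M(t)\big\},\qquad p_t:=P_t(E_t).
$$
Let $Q_t:=P_t(\cdot\mid E_t)$, or $Q_t:=P_0$ if $p_t=0$. With $\bar Q_t$ the marginal of $Q_t$ on $\mathcal D_n$, the update is
$$
P_{t+1}:=(1-2\omega)Q_t+\omega\,\bar Q_t\otimes U+\omega P_0 .
$$

**Step 3: one-step bounds.** We have $M(t+1)=\max\{\lambda M(t),|v(t+1)|\}$. So Lemma 3, with $z=(v(t+1)-u(t))/M(t)$, gives
$$
M(t+1)\le\lambda\,p_t^{-\gamma}M(t)\qquad\text{whenever }M(t)>0\text{ and }p_t>0. \tag{15}
$$
Let $\delta^*$ be the true sensor. Then
$$
v(t+1)-u(t)=\Psi_t(\delta^*,\theta^*(t))+w(t)+d_\Delta(t). \tag{16}
$$
Since $\|\phi(t-k)\|\le(A+2)\lambda^{-k}M(t)$, the bound (2) gives $|d_\Delta(t)|\le\eta M(t)/8$. So at all times,
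$$
M(t+1)\le(2A+1)M(t)+|w(t)|. \tag{17}
$$

**Step 4: excursions.** Put $Y:=4(|y_0|+\|w\|_\infty)/\eta$. We take $c_1\ge8/\eta$, so that (13) gives $M(0)\le Y\le R/2$.

Suppose that $M$ exceeds $R/2$, and let $T$ be the first time at which it does. Let $\tau-1$ be the last time before $T$ at which $M\le Y$. By (17), $M(\tau)\le(2A+2)Y$. For $\tau\le t<T$ we have
$$
0<M(t)\le R/2,\qquad|w(t)|\le\eta M(t)/4 .
$$

Choose $\theta(\tau)\in\mathcal G$ within $\zeta$ of $\theta^*(\tau)$. Hold it until its distance from $\theta^*(t)$ exceeds $2\zeta$, then choose again in the same way, and so on. Between consecutive choices, $\theta^*$ moves by more than $\zeta$. So the number of changes in $[\tau,T)$ satisfies
$$
J\le\big(c_0+\epsilon(T-\tau)\big)/\zeta .
$$

Let
$$
\mathcal B:=\Big\{\delta\in\mathcal D_n:\|\delta-\delta^*\|_\lambda\le\frac{\eta}{4L(R)}\Big\}.
$$
For $\delta\in\mathcal B$ and $\tau\le t<T$, both $y_\delta(t)$ and $y(t)$ lie in $[-R,R]$. Hence
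$$
|\Psi_t(\delta,\theta(t))-\Psi_t(\delta^*,\theta^*(t))|\le\Big(\frac\eta4+4\zeta\|f\|+2\mu B\Big)M(t)\le\frac{5\eta}8M(t).
$$
Together with (16), this shows that $\mathcal B\times\{\theta(t)\}\subset E_t$.

Let $b_t:=P_t(\mathcal B\times\{\theta(t)\})$. Then $b_t\le p_t$ and $b_\tau\ge\omega\Pi(\mathcal B)/|\mathcal G|$. The update rule gives $b_{t+1}\ge(1-2\omega)b_t/p_t$ if $\theta(t+1)=\theta(t)$, and $b_{t+1}\ge(\omega/|\mathcal G|)b_t/p_t$ otherwise. Step 5 shows that $\Pi(\mathcal B)>0$, so all of these $p_t$ are positive, and
$$
\prod_{t=\tau}^{T-1}p_t\ge\Pi(\mathcal B)\,(\omega/|\mathcal G|)^{1+J}(1-2\omega)^{T-\tau}.
$$
Combining this with (14) and (15), we obtain
$$
M(T)\le(2A+2)\,(|\mathcal G|/\omega)^{\gamma(1+c_0/\zeta)}\ Y\ \Pi(\mathcal B)^{-\gamma}. \tag{18}
$$

**Step 5: the mass of $\mathcal B$.** The set $\mathcal B$ contains every $\delta\in\mathcal D_n$ such that
$$
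|\delta_k-\delta_k^*|\le\frac{(1-\lambda)\eta\,\lambda^{2k}}{4L(R)}\qquad\text{for all }k .
$$
Since $8\mu\le(1-\lambda)\eta$ and $\lambda^2\ge\sqrt\beta$, the $k$th condition has probability at least $\min\{1,1/(\beta^{k/2}L(R))\}$. Therefore
$$
-\ln\Pi(\mathcal B)\le\sum_{k=1}^n\max\Big\{0,\ \ln L(R)-\frac k2\ln\frac1\beta\Big\}\le H(R).
$$
For a sufficiently large $c_1$, depending only on $c_0$ and the constants of Step 1, (13) and (18) now give $M(T)\le R/2$. This is a contradiction.

So $M(t)\le R/2$ for all $t$. Hence $|y(t)|\le R$ and $|u(t)|\le AR/2\le aR$. ∎

## 5. Applications

We now combine Theorems 2 and 3 for two kinds of sensor.

### 5.1. Sensors of Finite Order

> **Corollary 1.** Let $n<\infty$. The class $\mathcal P(a,L)$ is $n$-tolerant if $a^{\alpha n}<2$, and it is not $n$-tolerant if $a^{\alpha n}>2$.
>
> Suppose further that $L(R)=R^{\alpha+o(1)}$ and $a^{\alpha n}<2$, and put
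> $$E:=\frac1{1-\alpha n\log_2a}.$$
> If $E'>E$, then for every plant in the class and every $\beta$, some $\mu>0$ and some controller achieve $\operatorname{peak}(Y)\le Y^{E'}$ for all large $Y$. If $E'<E$, then for some plant in the class no choice of $\mu$, $\beta$ and controller does so.

*Proof.* If $a^{\alpha n}<2$, choose $\gamma>\log_2a$ with $\alpha n\gamma<1$. Then $Re^{-\gamma H(R)}\ge R/L(R)^{n\gamma}$ is unbounded, so (13) can be met for any initial condition and bounded disturbance.

If $E'>E$, choose $\gamma$ so that also $E'(1-\alpha n\gamma)>1$. Then $R=Y^{E'}$ satisfies (13) when $w=0$, $|y_0|\le Y$ and $Y$ is large.

The negative statements are Theorem 2(iii) and 2(ii). When $\alpha=0$, the second is immediate from $\operatorname{peak}(Y)\ge Y$. ∎

For instance, the nonlinearity $\theta^*y\sin y$ with $|\theta^*|\le a$ admits $L(R)=a(1+R)$, so $\alpha=1$. Its output can therefore be kept bounded through a small unknown sensor of order $n$ whenever $a^n<2$.

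### 5.2. Sensors of Unrestricted Order

The model (2) places no limit on the order of the unmodelled dynamics, so its natural counterpart for the sensor is $n=\infty$. Here the answer is a necessary and sufficient condition.

> **Corollary 2.** For every $a>1$, the class $\mathcal P(a,L)$ is $\infty$-tolerant if and only if
> $$\liminf_{R\to\infty}\frac{\ln L(R)}{\sqrt{\ln R}}<\infty .$$

*Proof.* If the lower limit is infinite, apply Theorem 2(iii).

If it equals $\rho<\infty$, fix $\gamma>\log_2a$ and choose $\beta$ with $\gamma\rho^2<\ln(1/\beta)$. Along a sequence $R\to\infty$, the ratio $\gamma H(R)/\ln R$ stays below a constant smaller than one. So $Re^{-\gamma H(R)}$ is unbounded, and Theorem 3 applies. ∎

In particular, if $L$ grows like any positive power of $R$, the class contains a plant with a convolution bound for which every controller has zero robustness margin against (2)–(3).

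## 6. Summary and Conclusion

For plants which merely have a bounded gain, the robustness that follows from a convolution bound does not extend to LTI sensor dynamics. For first-order plants with an additive input, subject to both an equation error and sensor dynamics, the worst case over $\mathcal P(a,L)$ is as follows.

- If $L$ is bounded, the result of [13] extends with the same controller.
- If $L$ is unbounded, no controller retains a linear gain.
- With a sensor of order $n$, boundedness can be recovered when $a^{\alpha n}<2$ and cannot when $a^{\alpha n}>2$.
- With a sensor of unrestricted order, boundedness can be recovered, for some $\mu$ and $\beta$, exactly when $\ln L(R)=O(\sqrt{\ln R})$ along a sequence $R\to\infty$.

Like the results of [13], these statements are global; the destabilizing initial conditions in our constructions grow as the uncertainty shrinks. We have not settled the boundary case $a^{\alpha n}=2$, the exact thresholds when the equation error is absent, or whether a finite-dimensional controller of reasonable regularity attains Theorem 3.
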